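# The cost of getting an unknown quantum state back

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second law of Fang, Fawzi and Fawzi converts one set of quantum states into another and back at reciprocal rates. The state that comes back, however, need not be the one that went in. We ask what it takes to recover the same unknown state.

Suppose first that the extracted resource is spent and later repaid with fresh copies, and that a quantum memory on which every state is free is kept in between. For all families satisfying the assumptions of their asymptotic equipartition property (AEP), with a full-rank free state, we determine the optimal extraction and repayment rates. The extraction rate is unchanged. The repayment rate follows from a new AEP, valid for every error in $(0,1)$.

For athermality, coherence and other theories with few extreme free states, we evaluate the limit. Repayment exceeds extraction by at least the entropy of the nonclassical part of the source. Thus an arbitrarily small full-dimensional uncertainty around a state $\rho$ opens a gap of at least $S(\rho)$. For entanglement and irreducible sources, the repayment is the largest value of $\min\{S(\rho_A),S(\rho_B)\}$.

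Suppose next that there is no memory. For arbitrarily varying sources over polytopes of full-rank states, and errors $o(n^{-1/2})$, we show that mutually inverse protocols exist only when finite tensor powers of the two sources are exactly equivalent.

## 1 Introduction

### 1.1 Background

A resource theory has a second law when one quantity decides all asymptotic conversions. For known i.i.d. states and asymptotically resource non-generating (RNG) operations, this quantity is the regularized relative entropy to the free states [2, 3, 4].

Fang, Fawzi and Fawzi [1] extended the law to states that are only known to lie in a set. Let $\mathscr A_n$, $\mathscr B_n$ and $\mathscr F_n$ be the source, target and free sets. Suppose they are convex, compact and permutation invariant, and that both the sets and their polars are closed under tensor products. Then the optimal conversion rate is

$$r(\mathscr A\to\mathscr B)=\frac{D^\infty(\mathscr A\|\mathscr F)}{D^\infty(\mathscr B\|\mathscr F)}.\tag{1}$$

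The protocol attaining (1) performs a test and prepares a fixed state, so all members of $\mathscr A_n$ lead to essentially the same output. A round trip returns some member of the source set, and the identity of the input is lost. Other work on unknown states, including the recent universal distillation protocols [5, 6, 7, 8], also aims at a known output and consumes the input.

This suggests a question that does not arise for known states: *what does it take to get the same state back?* The identity of the input has to be kept somewhere. We study two places, a side memory and the target system itself.

### 1.2 Main Results

#### Second law with a memory

In the first setting we extract target states from the source and keep a quantum memory, of any size, on which every state is free. The target states are spent. Later we receive a fresh, unknown member of the target family and must rebuild the original input. The memory can supply information but no resource, so the relevant one-shot quantity is the *restoration cost*

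$$R_\varepsilon(\mathscr A_n\|\mathscr F_n):=\inf_{\Phi}\ \max_{\omega}\ D_{\max}(\Phi(\omega)\|\mathscr F_n).\tag{2}$$

Here $\omega$ ranges over all states, and $\Phi$ ranges over channels that change no member of $\mathscr A_n$ by more than $\varepsilon$ in trace distance.

**Theorem 1** (Second law with a memory, informal). *Let the three families satisfy the assumptions above, let $\mathscr F_1$ contain a full-rank state, and let $D^\infty(\mathscr B\|\mathscr F)>0$. For every $\varepsilon\in(0,1)$, $\frac1nR_\varepsilon(\mathscr A_n\|\mathscr F_n)$ converges to the quantity $R^\infty(\mathscr A\|\mathscr F)$ of Definition 6. The optimal extraction and repayment rates are*

$$\frac{D^\infty(\mathscr A\|\mathscr F)}{D^\infty(\mathscr B\|\mathscr F)}\qquad\text{and}\qquad\frac{R^\infty(\mathscr A\|\mathscr F)}{D^\infty(\mathscr B\|\mathscr F)},$$

*and they can be approached simultaneously.*

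#### The size of the gap

The source has a Koashi–Imoto decomposition [10], in which each $\rho\in\mathscr A_1$ reads $\rho=\bigoplus_c p_c\,\rho_c\otimes\nu_c$ with $\nu_c$ independent of $\rho$. The states $\rho_c$ form the nonclassical part of the source. We call the source *irreducible* if there is one block and $\nu_c$ is trivial.

**Theorem 2** (Closed forms, informal). *If, in addition, $\mathscr F_n$ has at most $2^{2^{o(n)}}$ extreme points, then*

$$R^\infty(\mathscr A\|\mathscr F)=\sup_{\rho}\sum_c p_c\big[D^\infty(\rho_c\otimes\nu_c\|\mathscr F)+S(\rho_c)\big],$$

*where $\rho$ runs over the states of maximal rank in $\mathscr A_1$. For an irreducible bipartite source, the restoration cost per copy relative to the separable states is $\max_{\rho\in\mathscr A_1}\min\{S(\rho_A),S(\rho_B)\}$.*

- (*Discontinuity.*) For a known state $\rho$, extraction and repayment agree. Now let each copy be replaced by an unknown state with probability $\delta$. Under the first hypothesis of Theorem 2, $R^\infty-D^\infty\ge S(\rho)$ for every $\delta>0$.
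- (*Commuting sources.*) Under the same hypothesis, Corollary 16 says exactly when the gap vanishes. It can vanish only if all source states commute.
- (*Entanglement.*) For irreducible sources, non-entangling operations do no better than the rate for compressing and teleporting one half of the state.
- (*Earlier work.*) The closest results are blind compression [10], which counts memory size rather than resource, and the thermodynamic cost of implementing a given channel on all inputs [11]. In (2) the resource theory is general, and the channel is prescribed only on a correlated set of inputs, without a reference system. A different kind of uncertainty, concerning the equilibrium state, is studied in [9].

#### Rigidity without a memory

In the second setting the target must carry the identity of the source, and vice versa.

**Theorem 3** (Rigidity, informal). *Consider two arbitrarily varying sources over polytopes of full-rank states, neither of them a single point. Suppose conversions between them at rates $r$ and $1/r$ undo each other, up to $o(n)$ lost copies and with errors $o(n^{-1/2})$. Then $r=p/q$ for some integers $p,q$ such that $q$ copies of the first source are exactly equivalent to $p$ copies of the second.*

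This holds for arbitrary channels, and hence for every class of free operations. By contrast, (1) relates any two families of positive resource. The question is akin to Marton's isomorphism problem for classical correlated sources [12].

### 1.3 Organization

Section 2 fixes notation and lists the results of [1] that we use. Section 3 defines $R^\infty$, and Section 4 proves the AEP. Section 5 derives the second law with a memory and the closed forms. Section 6 proves rigidity, and Section 7 discusses what is left open.

## 2 Preliminaries

### 2.1 Notation

All spaces are finite dimensional, $d=\dim\mathcal H$, and logarithms are to base two. We write $\Delta$ for the trace distance, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity, $\|\cdot\|$ for the operator or Euclidean norm, and $*$ for adjoints.

### 2.2 Polar sets

For a compact convex set $\mathscr C$ of positive semidefinite operators, let

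$$h_{\mathscr C}(X)=\max_{\sigma\in\mathscr C}\operatorname{Tr}[\sigma X],\qquad \mathscr C^\circ=\{W\ge0:h_{\mathscr C}(W)\le1\}.$$

By the bipolar theorem, $\mathscr C^{\circ\circ}$ consists of the positive semidefinite operators that lie below some member of $\mathscr C$.

**Assumption 4** ([1, Assumption 24]). *A family $\{\mathscr C_n\}$ of sets of positive semidefinite operators on $\mathcal H^{\otimes n}$ satisfies:*

- *(A.1) convexity and compactness;*
- *(A.2) invariance under permutations of the copies;*
- *(A.3) $\mathscr C_m\otimes\mathscr C_k\subseteq\mathscr C_{m+k}$;*
- *(A.4) $\mathscr C_m^\circ\otimes\mathscr C_k^\circ\subseteq\mathscr C_{m+k}^\circ$.*

The following *standing hypotheses* apply until the end of Section 5, unless we say otherwise. The families $\mathscr A$ and $\mathscr F$ satisfy Assumption 4. Members of $\mathscr A_n$ are states, and members of $\mathscr F_n$ have trace at most one. Finally, $\mathscr F_1$ contains a state $\sigma_0\ge\kappa I$ with $\kappa>0$. In particular, $\mathscr F_n^\circ$ is compact and contains $I$.

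### 2.3 Quantum divergences

We write $D$, $D_{\rm M}$ and $D_{\max}$ for the Umegaki, measured and max-relative entropies. A set in an argument means an infimum over that set, and the superscript $\infty$ means regularization. The bipolar theorem gives

$$\max_\omega D_{\max}(\Phi(\omega)\|\mathscr F_n)=\log\max_{W\in\mathscr F_n^\circ}\|\Phi^*(W)\|.\tag{3}$$

We use four facts from [1].

**(F1)** For compact convex $\mathscr C$, we have $D_{\rm M}(\omega\|\mathscr C)=\sup\{\operatorname{Tr}[\omega\log W]:W\in\mathscr C^\circ,\ W>0\}$ [1, Lemma 19].

**(F2)** A permutation-invariant operator on $n$ copies has $\mathrm{poly}(n)$ distinct eigenvalues. If $\mathscr C$ satisfies (A.1), (A.2) and $D_{\max}(\omega^{\otimes n}\|\mathscr C_n)=O(n)$, then $D(\omega^{\otimes n}\|\mathscr C_n)=D_{\rm M}(\omega^{\otimes n}\|\mathscr C_n)+O(\log n)$ [1, Lemmas 17 and 28].

**(F3)** The one-copy marginals of any $\rho_n\in\mathscr A_n$ lie in $\mathscr A_1$. Moreover, $F(\rho_n,\sigma^{\otimes n})\le\max_{\rho\in\mathscr A_1}F(\rho,\sigma)^n$ for every state $\sigma$ [1, Lemma 34, and Lemma 21 at $\alpha=1/2$].

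**(F4)** Let $\mathscr C$ be a family of states satisfying Assumption 4, and put $D_{\mathscr C}=D^\infty(\mathscr C\|\mathscr F)$. By [1, Theorems 25 and 32], there are tests $0\le T_n\le I$, states $\xi_n$ and operators $\omega_n\in\mathscr F_n$ with

$$\min_{\rho_n\in\mathscr C_n}\operatorname{Tr}[T_n\rho_n]\to1,\qquad h_{\mathscr F_n}(T_n)\le2^{-nD_{\mathscr C}+o(n)},$$

$$\Delta(\xi_n,\mathscr C_n)\to0,\qquad \xi_n\le2^{nD_{\mathscr C}+o(n)}\omega_n.$$

## 3 Koashi–Imoto channel and variational formula

Let $\mathcal H_0$ be the span of the supports of the states in $\mathscr A_1$. By (F3), $\mathscr A_n$ is supported on $\mathcal H_0^{\otimes n}$. The states of $\mathscr A_1$ with support $\mathcal H_0$ form a dense subset $\mathscr A_1^+$.

A degree of freedom that is redundant on one copy may still carry correlations between copies. We therefore apply the idea of [10] to the whole family. Let $\mathscr S$ be the set of channels $\mathcal E$ on $\mathcal H_0$ such that, for every $n$, $\mathcal E^{\otimes n}$ fixes every member of $\mathscr A_n$. This is a compact semigroup, and the next lemma is the standard minimal-idempotent argument.

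**Lemma 5.** *The semigroup $\mathscr S$ has a unique idempotent $\mathcal K$ of minimal rank. For every $\mathcal E\in\mathscr S$ there is $\mathcal E'\in\mathscr S$ with $\mathcal E\mathcal E'=\mathcal K$.*

*Proof.* Fix $\rho\in\mathscr A_1^+$. By the Kadison–Schwarz inequality, the adjoint of each member of $\mathscr S$ is a contraction for the inner product $\operatorname{Tr}[\rho X^*Y]$. The adjoints of idempotents are therefore orthogonal projections.

Let $\mathcal K$ be an idempotent of minimal rank. In a compact semigroup, the powers of $\mathcal E\mathcal K$ have an idempotent limit point $\mathcal K_1$. It satisfies $\mathcal K_1\mathcal K=\mathcal K_1$, and by compactness $\mathcal K_1=\mathcal E\mathcal E'$ for some $\mathcal E'\in\mathscr S$. The range of $\mathcal K_1^*$ is then contained in that of $\mathcal K^*$, so minimality gives $\mathcal K_1=\mathcal K$.

If $\mathcal E$ is itself an idempotent of minimal rank, it follows that $\mathcal E\mathcal K=\mathcal K$. The two projections are then nested and of equal rank, so $\mathcal E=\mathcal K$. ∎

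The structure theorem for idempotent channels with a faithful fixed state [13] gives

$$\mathcal H_0=\bigoplus_cQ_c\otimes N_c,\qquad\mathcal K(X)=\bigoplus_c\operatorname{Tr}_{N_c}[\Pi_cX\Pi_c]\otimes\nu_c,\tag{4}$$

where $\Pi_c$ projects onto the block $c$. Irreducibility means $\mathcal K=\mathrm{id}$. If each $\mathscr A_n$ lies in the linear span of $\mathscr A_1^{\otimes n}$, as it does for channel images, then (4) is the usual Koashi–Imoto decomposition of $\mathscr A_1$.

**Definition 6.** For $\rho\in\mathscr A_1^+$, let $\psi$ be a purification with reference space $\mathcal H'\cong\mathcal H_0$ and reference marginal $\rho'$. Put $J=(\mathcal K\otimes\mathrm{id})(\psi)$ and

$$\mathscr G_n=\Big\{G\ge0\text{ on }(\mathcal H\otimes\mathcal H')^{\otimes n}:\ \operatorname{Tr}_{\mathcal H^{\otimes n}}[G(W\otimes I)]\le\rho'^{\otimes n}\ \ \forall\,W\in\mathscr F_n^\circ\Big\}.$$

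We define

$$R(\rho):=\lim_{n\to\infty}\frac1nD(J^{\otimes n}\|\mathscr G_n),\qquad R^\infty(\mathscr A\|\mathscr F):=\sup_{\rho\in\mathscr A_1^+}R(\rho).$$

Informally, no measurement on the reference can steer a member of $\mathscr G_n$ to a resource state. We do not have (A.3) for $\mathscr G$, so the AEP of [1] cannot be applied to it. Its polar is well behaved, however. Let

$$\mathscr W_n=\operatorname{conv}\{W\otimes X:\ W\in\mathscr F_n^\circ,\ X\ge0,\ \operatorname{Tr}[\rho'^{\otimes n}X]\le1\}.$$

**Lemma 7** (Variational formula). *The limit $R(\rho)$ exists in $[0,\infty)$, and*

$$R(\rho)=\sup_n\frac1nD_{\rm M}(J^{\otimes n}\|\mathscr G_n),\qquad D_{\rm M}(J^{\otimes n}\|\mathscr G_n)=\sup_{Y\in\mathscr W_n,\,Y>0}\operatorname{Tr}[J^{\otimes n}\log Y].$$

*Proof.* We have $\mathscr G_n=\mathscr W_n^\circ$. The second formula follows from (F1), the bipolar theorem and operator monotonicity of the logarithm. Its right side is nonnegative because $I\in\mathscr W_n$. It is superadditive because (A.4) gives $\mathscr W_m\otimes\mathscr W_k\subseteq\mathscr W_{m+k}$. Since $(\sigma_0\otimes\rho')^{\otimes n}\in\mathscr G_n$, we also have $D_{\max}(J^{\otimes n}\|\mathscr G_n)=O(n)$. Fekete's lemma and (F2) finish the proof. ∎

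**Lemma 8** (Ensemble bound). *Suppose $\rho^{\otimes k}=\sum_iq_i\omega_i$ is a finite mixture of states fixed by $\mathcal K^{\otimes k}$. Then*

$$kR(\rho)\ge\sum_iq_iD_{\rm M}(\omega_i\|\mathscr F_k),\qquad kR(\rho)\ge\sum_iq_i\lim_{l\to\infty}\frac1lD(\omega_i^{\otimes l}\|\mathscr F_{kl}).$$

*Proof.* Some POVM $\{X_i\}$ on the reference steers $\psi^{\otimes k}$, and hence $J^{\otimes k}$, to this ensemble. For positive definite $W_i\in\mathscr F_k^\circ$, the operator $Y=\sum_iW_i\otimes X_i$ lies in $\mathscr W_k$. The operator Jensen inequality gives $\log Y\ge\sum_i(\log W_i)\otimes X_i$. The first bound now follows from Lemma 7 and (F1).

For the second bound, apply the first to $l$ independent copies of the ensemble. By (F1), (A.2) and (A.4), a product containing $l_i$ copies of each $\omega_i$ has measured divergence at least $\sum_iD_{\rm M}(\omega_i^{\otimes l_i}\|\mathscr F_{kl_i})$. Use (F2) and let $l\to\infty$. ∎

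## 4 AEP for the restoration cost

**Theorem 9.** *Under the standing hypotheses, for every $\varepsilon\in(0,1)$,*

$$\lim_{n\to\infty}\frac1nR_\varepsilon(\mathscr A_n\|\mathscr F_n)=R^\infty(\mathscr A\|\mathscr F).$$

*At every larger rate, the error can be made exponentially small in $n$.*

### 4.1 Lemmas used in the proof

Let $V:\mathcal H_0\to\mathcal H\otimes E$ be a Stinespring isometry of $\mathcal K$. For an operator $L:\mathcal H_0^{\otimes n}\to(\mathcal H\otimes E)^{\otimes n}$, define two norms:

$$\|L\|_\rho=\|L\psi^{\otimes n}\|=\big(\operatorname{Tr}[L\rho^{\otimes n}L^*]\big)^{1/2},\qquad\|L\|_{\mathscr F}=\max_{W\in\mathscr F_n^\circ}\|(W^{1/2}\otimes I)L\|.$$

The first measures accuracy and, by (3), the second measures cost. Note that $\|LX\|_{\mathscr F}\le\|L\|_{\mathscr F}\|X\|$.

**Lemma 10** (Constant overlap). *Let $\rho\in\mathscr A_1^+$ and $\delta>0$. There is $c>0$ such that, for all large $n$, some $L_0$ satisfies*

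$$\|L_0\|_\rho\le1,\qquad\langle V^{\otimes n}\psi^{\otimes n},L_0\psi^{\otimes n}\rangle\ge c,\qquad\|L_0\|_{\mathscr F}^2\le\mathrm{poly}(n)\,2^{n(R(\rho)+\delta)}.$$

*Proof.* Write $R=R(\rho)$. By Lemma 7 and convexity, there is a permutation-invariant $G\in\mathscr G_n$ with $D_{\rm M}(J^{\otimes n}\|G)\le nR$. Also $\operatorname{Tr}G\le1$.

Pinch $J^{\otimes n}$ with respect to $G$. Let $p$ and $q$ be the eigenvalues of the pinched state and of $G$ in a common eigenbasis. Then $D(p\|q)\le nR$. Let $\Pi$ project onto the basis vectors with $p\le2^{n(R+\delta)}q$. Since $p\log(q/p)\le q$ termwise,

$$n(R+\delta)\big(1-\operatorname{Tr}[\Pi J^{\otimes n}]\big)\le D(p\|q)+1\le nR+1.$$

Hence $\operatorname{Tr}[\Pi J^{\otimes n}]\ge c:=\delta/(2R+2\delta)$ for large $n$. The pinching inequality and (F2) give $\Pi J^{\otimes n}\Pi\le\lambda G$ with $\lambda=\mathrm{poly}(n)2^{n(R+\delta)}$.

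Since $\psi$ has full Schmidt rank, the equation $L_0\psi^{\otimes n}=\Pi V^{\otimes n}\psi^{\otimes n}$ defines an operator $L_0$. It has the first two properties. For $W\in\mathscr F_n^\circ$ and $X\ge0$,

$$\langle\psi^{\otimes n},(L_0^*WL_0\otimes X)\psi^{\otimes n}\rangle\le\lambda\operatorname{Tr}[G(W\otimes X)]\le\lambda\langle\psi^{\otimes n},(I\otimes X)\psi^{\otimes n}\rangle.$$

Using the full Schmidt rank again, we get $L_0^*WL_0\le\lambda I$. ∎

The next lemma plays the role that error reduction plays in proofs of the generalized quantum Stein's lemma [3, 4]. It uses a low-degree approximation to the projector onto a product state. This device is familiar from many-body theory [14], and we claim no novelty for it. What matters here is that the exponent does not depend on $\rho$.

**Lemma 11** (Error reduction). *For every $\delta>0$ there is $\gamma>0$ with the following property. For every $\rho\in\mathscr A_1^+$ and all large $n$, some $L$ satisfies*

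$$\|L-V^{\otimes n}\|_\rho\le2^{-\gamma n},\qquad\|L\|_{\mathscr F}^2\le2^{n(R(\rho)+\delta)}.$$

*Proof.* We first bound the cost of acting on one copy. Let $W\in\mathscr F_n^\circ$ and $W'=\operatorname{Tr}_i[(\sigma_0)_iW]$. By (A.2) and (A.3), $W'\in\mathscr F_{n-1}^\circ$. By (A.4), $I_i\otimes W'\in\mathscr F_n^\circ$. Moreover,

$$W\le d\,I_i\otimes\operatorname{Tr}_iW\le(d/\kappa)\,I_i\otimes W'.$$

Any operator $a$ on the $i$-th copy of $\mathcal H\otimes E$ commutes with $I_i\otimes W'$. Therefore $\|aL\|_{\mathscr F}\le\sqrt{d/\kappa}\,\|a\|\|L\|_{\mathscr F}$.

Define, with $u,w$ running over a basis of $\mathcal H_0$,

$$\mathsf P_i(L)=\sum_{u,w}\big(V|u\rangle\langle w|V^*\big)_i\;L\;\big(\rho|w\rangle\langle u|\big)_i=V_i\otimes\operatorname{Tr}_i[V_i^*L\rho_i].$$

On the vector $L\psi^{\otimes n}$, this map projects the $i$-th copy onto $V\psi$. So the $\mathsf P_i$ are commuting orthogonal projections for $\|\cdot\|_\rho$. By the bound above, each reflection $2\mathsf P_i-1$ increases $\|\cdot\|_{\mathscr F}$ by a factor of at most $C=1+2d^2\sqrt{d/\kappa}$.

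For $2^{-n}\le\eta\le1/3$, the AND function on $\{0,1\}^n$ is approximated pointwise within $\eta$ by a real multilinear polynomial of degree $O(\sqrt{n\log(1/\eta)})$ [15]. Let $g$ be such a polynomial for $\eta=2^{-2\gamma n}$. Its degree is $O(\sqrt\gamma\,n)$.

Take $L_0$ from Lemma 10 with $\delta/2$ in place of $\delta$, and let $c_n\ge c$ be its overlap. Put $L=g(\mathsf P_1,\dots,\mathsf P_n)L_0/c_n$. Since $\mathsf P_1\cdots\mathsf P_nL_0=c_nV^{\otimes n}$, the spectral theorem gives

$$\|L-V^{\otimes n}\|_\rho\le2^{-2\gamma n}/c.$$

Now expand $g$ in products of the reflections. The coefficients are Fourier coefficients of a function bounded by $2$, so

$$\|L\|_{\mathscr F}\le\frac2c\sum_{k\le\deg g}\binom nkC^k\,\|L_0\|_{\mathscr F}.$$

The sum is at most $2^{\delta n/8}$ once $\gamma$ is small in terms of $\delta$ and $C$ alone. ∎

We next combine the operators for different states $\rho$. For this we use the flexible de Finetti reduction [16, Theorem 2.3]: there is a probability measure $d\sigma$ on states such that every permutation-invariant state $\omega$ on $n$ copies satisfies

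$$\omega\le\mathrm{poly}(n)\int F(\omega,\sigma^{\otimes n})^2\,\sigma^{\otimes n}\,d\sigma.\tag{5}$$

**Lemma 12** (Gluing). *Here $\mathscr F$ need only satisfy (A.1), (A.2) and $\sigma_0^{\otimes n}\in\mathscr F_n$. Let $r\ge0$ and $\gamma>0$. Suppose that, for each $\rho\in\mathscr A_1^+$ and all large $n$, some $L$ has $\|L-V^{\otimes n}\|_\rho\le2^{-\gamma n}$ and $\|L\|_{\mathscr F}^2\le2^{nr}$. Then for each $r'>r$ there are exponentially small $\varepsilon_n$ with $R_{\varepsilon_n}(\mathscr A_n\|\mathscr F_n)\le nr'$ for large $n$.*

*Proof.* Fix $0<\beta<\min\{\gamma,r'-r\}/4$ and put $t=2^{-\beta n}$. Consider the open sets $\{\sigma:\sigma<2^{\beta/2}\rho\}$ of states on $\mathcal H_0$, for $\rho\in\mathscr A_1^+$. They cover $\mathscr A_1$, as one sees by mixing a little of a faithful state into any $\sigma\in\mathscr A_1$. Take a finite subcover, indexed by $\rho_1,\dots,\rho_N$, with union $U$. By compactness, there is $f<1$ such that every state outside $U$ has fidelity at most $f$ with every member of $\mathscr A_1$.

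Let $L_j$ be the operator for $\rho_j$. Let $P_j$ be the spectral projector of $|L_j-V^{\otimes n}|$ for the interval $[0,2^{-\gamma n/2}]$. By Markov's inequality, $\operatorname{Tr}[\rho_j^{\otimes n}(I-P_j)]\le2^{-\gamma n}$. Put

$$\Sigma=\sum_jP_j,\qquad L=\sum_jL_jP_j(\Sigma+t)^{-1},\qquad Z=t(\Sigma+t)^{-1}.$$

Then

$$\|L\|_{\mathscr F}\le N2^{nr/2}/t,\qquad\|L-V^{\otimes n}(I-Z)\|\le\eta_n:=N2^{-\gamma n/2}/t.$$

We have $0\le Z\le I$, and for each $j$,

$$Z\le t(P_j+t)^{-1}\le tI+(I-P_j).$$

Hence $\operatorname{Tr}[Z\sigma^{\otimes n}]\le2^{1-\beta n/2}$ for all $\sigma\in U$. By (5) and (F3), every permutation-invariant $\bar\rho_n\in\mathscr A_n$ satisfies

$$\operatorname{Tr}[Z\bar\rho_n]\le\mathrm{poly}(n)\big(2^{-\beta n/2}+f^{2n}\big).\tag{6}$$

The operator $L'=L/(1+\eta_n)$, extended by zero outside $\mathcal H_0^{\otimes n}$, is a contraction. Define the channel

$$\Phi(X)=\operatorname{Tr}_{E^n}[L'XL'^*]+\operatorname{Tr}[(I-L'^*L')X]\,\sigma_0^{\otimes n}.$$

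Its cost (3) is at most $\log(\|L\|_{\mathscr F}^2+1)$, which is at most $nr'$ for large $n$. For $\rho_n\in\mathscr A_n$,

$$\big\|(L'-V^{\otimes n})\rho_n^{1/2}\big\|_2\le\sqrt{\operatorname{Tr}[Z\rho_n]}+2\eta_n.$$

Since $\mathcal K^{\otimes n}(\rho_n)=\rho_n$, the error $\Delta(\Phi(\rho_n),\rho_n)$ is at most twice this quantity. Finally, average $\Phi$ over conjugation by permutations. The cost does not increase. By concavity of the square root and (6), the error becomes exponentially small, uniformly on $\mathscr A_n$. ∎

The converse rests on the de Finetti theorem, applied to channels as in [17].

**Lemma 13** (Limit channel). *Let $\Phi_n$, for $n$ in an infinite set, be permutation-covariant channels with error at most $\varepsilon<1$ on $\mathscr A_n$. Fix $\rho\in\mathscr A_1^+$ and put*

$$\Phi_{n,k}(X)=\operatorname{Tr}_{k+1,\dots,n}\Phi_n(X\otimes\rho^{\otimes(n-k)}).$$

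*Along a subsequence, $\Phi_{n,k}\to\int\mathcal E^{\otimes k}d\mu(\mathcal E)$ for every $k$. Here $\mu$ is a probability measure on channels from $\mathcal H_0$ to $\mathcal H$, and $\mu(\mathscr S)\ge1-\varepsilon$.*

*Proof.* By a diagonal argument, the states $(\Phi_{n,k}\otimes\mathrm{id})(\psi^{\otimes k})$ converge for all $k$ along a subsequence. The limits are permutation invariant and consistent under partial traces. By the quantum de Finetti theorem [18], they equal $\int\tau^{\otimes k}d\mu(\tau)$ for some $\mu$.

Their reference marginals are $\rho'^{\otimes k}$. The cases $k=1,2$ force the reference marginal of $\tau$ to be $\rho'$ almost surely. So $\tau=(\mathcal E\otimes\mathrm{id})(\psi)$ for a unique channel $\mathcal E$, which proves the convergence.

Let $\omega\in\mathscr A_k$. Since $\omega^{\otimes l}\otimes\rho^{\otimes(n-kl)}\in\mathscr A_n$, we obtain for every $l$

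$$\Delta\Big(\int\big(\mathcal E^{\otimes k}(\omega)\big)^{\otimes l}d\mu(\mathcal E),\ \omega^{\otimes l}\Big)\le\varepsilon.$$

Tomography gives tests whose acceptance probability on $\omega'^{\otimes l}$ tends to $1$ if $\omega'=\omega$, and to $0$ otherwise. By dominated convergence, $\mathcal E^{\otimes k}$ fixes $\omega$ with probability at least $1-\varepsilon$.

Taking tensor products, the same bound holds for fixing finitely many members of $\bigcup_k\mathscr A_k$ at once. Choose a countable collection that spans every $\mathscr A_k$, and pass to the decreasing intersection of these events. ∎

### 4.2 Proof of the AEP

Lemmas 11 and 12 give the upper bound, with exponentially small error.

For the lower bound, take channels $\Phi_n$ with error at most $\varepsilon$ and cost $\log\lambda_n$, along a sequence attaining the lower limit. Averaging over permutations increases neither the error nor the cost, so we may take them covariant.

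Fix $\rho\in\mathscr A_1^+$ and apply Lemma 13. The support of $\mu$ contains some $\mathcal E\in\mathscr S$. Take $\mathcal E'$ from Lemma 5 and replace $\Phi_n$ by $\Phi_n\circ\mathcal E'^{\otimes n}$. This does not increase the cost. Since $\mathcal E'(\rho)=\rho$, it composes each limit channel with $\mathcal E'$. We may therefore assume that $\mathcal K$ lies in the support of $\mu$.

Let $Y\in\mathscr W_k$ be positive definite, let $a<\operatorname{Tr}[J^{\otimes k}\log Y]$, and put $l=\lfloor n/k\rfloor$. Measure $\log Y$ on $l$ disjoint blocks of the state $\Theta_n=(\Phi_n\otimes\mathrm{id})(\psi^{\otimes n})$, and let $Z_n$ be the average outcome. We have $Y^{\otimes l}\otimes I\in\mathscr W_n$, and (3) gives $\Theta_n\in\lambda_n\mathscr G_n$. Therefore

$$\lambda_n\ge\operatorname{Tr}[\Theta_n(Y^{\otimes l}\otimes I)]=\mathbb E\,2^{lZ_n}\ge2^{la}\Pr[Z_n>a].$$

The variables $Z_n$ are uniformly bounded. In each fixed moment, the terms with a repeated block contribute $O(1/l)$. So $Z_n$ converges in moments, and hence in law, to

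$$\operatorname{Tr}\big[\big((\mathcal E\otimes\mathrm{id})(\psi)\big)^{\otimes k}\log Y\big],\qquad\mathcal E\sim\mu.$$

This variable exceeds $a$ on a neighborhood of $\mathcal K$, so $\liminf_n\Pr[Z_n>a]>0$. It follows that $\liminf_n\frac1n\log\lambda_n\ge a/k$. Optimize over $a$, $Y$, $k$ and $\rho$, using Lemma 7. ∎

## 5 Second law with a memory

### 5.1 Operational setting: extraction and repayment

In Sections 5.1 and 5.2, $\mathscr F_n$ consists of states. The target $\mathscr B$ is a family of states satisfying Assumption 4, with $D_{\mathscr B}=D^\infty(\mathscr B\|\mathscr F)>0$.

A *memory* $M$ is a finite-dimensional system chosen by the protocol. The free states on $\mathcal H^{\otimes m}\otimes M$ may be any convex set with two properties:

- It contains $\omega\otimes\tau$ for every $\omega\in\mathscr F_m$ and every state $\tau$ of $M$.
- Tracing out $M$ maps it into $\mathscr F_m$.

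The result does not depend on this choice. As in [1, 2], a sequence of channels is *asymptotically RNG* if, uniformly over free inputs, the output is bounded by $1+o(1)$ times a free state.

A protocol consists of asymptotically RNG channels

$$\Lambda_n:\mathcal H^{\otimes n}\to\mathcal H^{\otimes m_n}\otimes M_n,\qquad\Gamma_n:\mathcal H^{\otimes k_n}\otimes M_n\to\mathcal H^{\otimes n}.$$

Let $\Lambda_n^{\rm out}$ and $\Lambda_n^{\rm mem}$ be the two marginals of $\Lambda_n$. We require, uniformly in $\rho_n\in\mathscr A_n$ and $\sigma\in\mathscr B_{k_n}$, that

$$\Delta\big(\Lambda_n^{\rm out}(\rho_n),\mathscr B_{m_n}\big)\to0,\qquad\Delta\big(\Gamma_n(\sigma\otimes\Lambda_n^{\rm mem}(\rho_n)),\rho_n\big)\to0.$$

The pair $(w,s)$ is *achievable* if some protocol has $m_n/n\to w$ and $k_n/n\to s$.

### 5.2 Optimal rates

**Theorem 14.** *In the setting of Section 5.1, the closure of the set of achievable pairs is*

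$$0\le w\le\frac{D^\infty(\mathscr A\|\mathscr F)}{D^\infty(\mathscr B\|\mathscr F)},\qquad s\ge\frac{R^\infty(\mathscr A\|\mathscr F)}{D^\infty(\mathscr B\|\mathscr F)}.$$

*Proof.* *1) Converse part.* The sequence $\Lambda_n^{\rm out}$ is asymptotically RNG, so the bound on $w$ is (1), proved in [1, Theorem 33].

For the bound on $s$, write $k=k_n$. By (F4), there is a state $\xi$ within $o(1)$ of $\mathscr B_k$ such that $\xi\le2^{kD_{\mathscr B}+o(n)}\omega$ for some $\omega\in\mathscr F_k$. (If $k\le\sqrt n$, take any $\xi\in\mathscr B_k$ and $\omega=\sigma_0^{\otimes k}$.) The channel

$$\Phi(X)=\Gamma_n\big(\xi\otimes\Lambda_n^{\rm mem}(X)\big)$$

has vanishing error on $\mathscr A_n$. For every state $X$, the state $\omega\otimes\Lambda_n^{\rm mem}(X)$ is free. So $\Phi$ has cost at most $kD_{\mathscr B}+o(n)$, and Theorem 9 gives $sD_{\mathscr B}\ge R^\infty(\mathscr A\|\mathscr F)$.

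*2) Achievability part.* We adapt the test-and-prepare maps of [1, 2] so that the tested system is kept. Let $0<w<D^\infty(\mathscr A\|\mathscr F)/D_{\mathscr B}$ and $m=\lfloor wn\rfloor$. From (F4), take the test $T$ for $\mathscr A_n$ and the state $\xi_m$ for $\mathscr B_m$. Set

$$\Lambda_n(X)=\xi_m\otimes\sqrt TX\sqrt T+\sigma_0^{\otimes m}\otimes\sqrt{I-T}X\sqrt{I-T}.$$

For free $X$, the first term is bounded by an exponentially small multiple of a free state, and the second by a free state. So $\Lambda_n$ is asymptotically RNG. By gentle measurement, $\Lambda_n(\rho_n)$ is within $o(1)$ of $\xi_m\otimes\rho_n$. For $w=0$, simply move the input to the memory.

Let $s>R^\infty(\mathscr A\|\mathscr F)/D_{\mathscr B}$ and $k=\lceil sn\rceil$. Take the test $T'$ for $\mathscr B_k$ from (F4). By Theorem 9, there are channels $\Phi_n$ with vanishing error and cost at most $nr$, for some $r<sD_{\mathscr B}$. Set

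$$\Gamma_n(Y)=\Phi_n\big(\operatorname{Tr}_{\mathcal H^{\otimes k}}[(T'\otimes I)Y]\big)+\operatorname{Tr}[((I-T')\otimes I)Y]\,\sigma_0^{\otimes n}.$$

This restores $\rho_n$ with vanishing error. For free $Y$, the first term is bounded by $2^{nr-kD_{\mathscr B}+o(n)}=o(1)$ times a free state. So $\Gamma_n$ is asymptotically RNG. ∎

### 5.3 Free sets with few extreme points

Call $\mathscr F$ *small* if for each $n$ there are $\sigma_1,\dots,\sigma_{N_n}\in\mathscr F_n$ such that

$$\log N_n\le2^{o(n)},\qquad h_{\mathscr F_n}(X)\le2^{o(n)}\max_j\operatorname{Tr}[\sigma_jX]\quad\text{for all }X\ge0.$$

Tensor powers of a Gibbs state are small, with $N_n=1$. So are the incoherent states, with $N_n=d^n$.

For $\rho\in\mathscr A_1^+$, use (4) to write $\rho=\bigoplus_cp_c\tau_c$ with $\tau_c=\rho_c\otimes\nu_c$. Put

$$\bar D(\rho)=\sum_cp_cD^\infty(\tau_c\|\mathscr F),\qquad\bar S(\rho)=\sum_cp_cS(\rho_c).$$

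**Theorem 15.** *Under the standing hypotheses, $\bar D(\rho)\le R(\rho)\le\bar D(\rho)+\bar S(\rho)$. If $\mathscr F$ is small, the second inequality is an equality.*

*Proof.* The first inequality is Lemma 8 for the ensemble $\{p_c,\tau_c\}$.

For a string $\mathbf c=(c_1,\dots,c_n)$, a subscript $\mathbf c$ denotes the corresponding product, and $n_c$ counts the occurrences of $c$. By (A.2) and (A.3), $D(\tau_{\mathbf c}\|\mathscr F_n)\le\sum_cD(\tau_c^{\otimes n_c}\|\mathscr F_{n_c})$. Hence

$$\sum_{\mathbf c}p_{\mathbf c}D(\tau_{\mathbf c}\|\mathscr F_n)\le n\bar D+o(n).\tag{7}$$

*1) Upper bound.* Choose the purification block by block, with primes marking the reference. Then $J=\bigoplus_cp_c\,\psi_c\otimes\nu_c\otimes\nu_c'$, where $\psi_c$ purifies $\rho_c$ on $Q_c\otimes Q_c'$. The copy $\mathcal K'$ of $\mathcal K$ on the reference fixes both $J$ and $\rho'$.

Let $Y\in\mathscr W_n$ be positive definite. Applying the adjoint of $\mathcal K'^{\otimes n}$ keeps $Y$ in $\mathscr W_n$. By the operator Jensen inequality, it does not decrease $\operatorname{Tr}[J^{\otimes n}\log Y]$. We may therefore assume that

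$$Y=\bigoplus_{\mathbf c}Y_{\mathbf c}\otimes I_{N'_{\mathbf c}},\qquad Y_{\mathbf c}=\sum_iW_i\otimes X_{i,\mathbf c},\qquad\sum_{\mathbf c}p_{\mathbf c}t_{\mathbf c}\le1,$$

where $W_i\in\mathscr F_n^\circ$, $X_{i,\mathbf c}\ge0$ and $t_{\mathbf c}=\sum_i\operatorname{Tr}[\rho'_{\mathbf c}X_{i,\mathbf c}]$.

Every $X\ge0$ satisfies $X\le\operatorname{Tr}[\rho'_{\mathbf c}X]\,(\rho'_{\mathbf c})^{-1}$. So $Y_{\mathbf c}\le t_{\mathbf c}W_{\mathbf c}\otimes(\rho'_{\mathbf c})^{-1}$ for some $W_{\mathbf c}\in\mathscr F_n^\circ$, and

$$\operatorname{Tr}[J^{\otimes n}\log Y]\le\sum_{\mathbf c}p_{\mathbf c}\big(\log t_{\mathbf c}+\operatorname{Tr}[\tau_{\mathbf c}\log W_{\mathbf c}]+S(\rho_{\mathbf c})\big)\le n(\bar D+\bar S)+o(n).$$

The last step uses concavity of the logarithm, (F1) and (7). Lemma 7 gives the upper bound.

*2) Lower bound for small $\mathscr F$.* Diagonalize $\rho_{\mathbf c}=\sum_j\lambda_j|j\rangle\langle j|$. For independent uniform signs $z_j$, put

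$$v_z=\sum_jz_j\sqrt{\lambda_j}\,|j\rangle,\qquad\omega_{\mathbf c,z}=|v_z\rangle\langle v_z|\otimes\nu_{\mathbf c}.$$

These states are fixed by $\mathcal K^{\otimes n}$. Their average over $z$ is $\tau_{\mathbf c}$, and their average over $\mathbf c$ and $z$ is $\rho^{\otimes n}$. Since $D_{\rm M}(\cdot\|\mathscr F_n)\ge0$, Lemma 8 reduces the claim to showing that, with probability $1-o(1)$,

$$D_{\rm M}(\omega_{\mathbf c,z}\|\mathscr F_n)\ge n(\bar D+\bar S)-o(n).\tag{8}$$

Fix $\mathbf c$ with $|n_c-np_c|\le n^{2/3}$ for all $c$. The estimates below are uniform over such strings. Let $T$ be the tensor product of the tests (F4) for the states $\tau_c^{\otimes n_c}$. Then $\operatorname{Tr}[T\tau_{\mathbf c}]\to1$, and (A.4) gives $h_{\mathscr F_n}(T)\le2^{-n\bar D+o(n)}$.

Let $u_z$ be the part of $v_z$ with $\lambda_j\le2^{-n\bar S+n^{3/4}}$. By Chebyshev's inequality, $\|u_z\|\to1$. Define the test

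$$T_z=\sqrt T\,\big(|u_z\rangle\langle u_z|\otimes I_{N_{\mathbf c}}\big)\sqrt T.$$

For all but an $o(1)$ fraction of $z$, we have $\operatorname{Tr}[T\omega_{\mathbf c,z}]\to1$. For these $z$, gentle measurement gives $\operatorname{Tr}[T_z\omega_{\mathbf c,z}]\to1$.

For each $\sigma\in\mathscr F_n$, the number $\operatorname{Tr}[\sigma T_z]$ is the squared Hilbert–Schmidt norm of a linear function of $z$. Its mean is at most $b=2^{-n(\bar D+\bar S)+o(n)}$. The Khintchine–Kahane inequality in Hilbert space gives

$$\big(\mathbb E\operatorname{Tr}[\sigma T_z]^q\big)^{1/q}\le2qb\qquad(q\ge1).$$

With $q=1+\log N_n$, we obtain

$$\mathbb E\max_j\operatorname{Tr}[\sigma_jT_z]\le N_n^{1/q}\,2qb\le4qb.$$

By smallness and Markov's inequality, $h_{\mathscr F_n}(T_z)\le2^{-n(\bar D+\bar S)+o(n)}$ with probability at least $1-1/n$. Finally, the binary measurement $\{T_z,I-T_z\}$ shows that

$$D_{\rm M}(\omega_{\mathbf c,z}\|\mathscr F_n)\ge-\operatorname{Tr}[T_z\omega_{\mathbf c,z}]\log h_{\mathscr F_n}(T_z)-1.$$

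This proves (8). ∎

**Corollary 16.** *Under the standing hypotheses, if $\mathscr F$ is small, then*

$$R^\infty(\mathscr A\|\mathscr F)-D^\infty(\mathscr A\|\mathscr F)\ge\sup_{\rho\in\mathscr A_1^+}\bar S(\rho).$$

*The left side vanishes if and only if every $Q_c$ is one dimensional and $\sum_cp_cD^\infty(\nu_c\|\mathscr F)=D^\infty(\mathscr A\|\mathscr F)$ for every $\rho=\bigoplus_cp_c\nu_c$ in $\mathscr A_1$.*

*Proof.* Convexity and (7) give $D^\infty(\mathscr A\|\mathscr F)\le D^\infty(\rho\|\mathscr F)\le\bar D(\rho)$. Both claims now follow from Theorem 15. For the second, note that $\rho_c$ has full rank on $Q_c$ when $\rho\in\mathscr A_1^+$, and that $\mathscr A_1^+$ is dense in $\mathscr A_1$. ∎

**Remark 1.** Fix a state $\rho$ and $\delta\in(0,1]$. Let $\mathscr A_n$ be the image of the $n$-th tensor power of the channel $X\mapsto(1-\delta)\operatorname{Tr}[X]\rho+\delta X$. Channel images satisfy Assumption 4 [1]. Here $\mathscr A_1$ spans all operators, so $\mathcal K=\mathrm{id}$. For small $\mathscr F$, the gap is therefore at least $S(\rho)$ however small $\delta$ is. At $\delta=0$ it vanishes.

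**Remark 2.** For an irreducible source and a Gibbs state $\sigma_0$, Theorem 15 gives $R^\infty=\max_{\rho\in\mathscr A_1}(-\operatorname{Tr}[\rho\log\sigma_0])$. Restoration is thus charged by energy rather than by free energy. For coherence, $R^\infty$ is the largest entropy of the diagonal of a state in $\mathscr A_1$.

### 5.4 Entanglement

Let $\mathcal H=\mathcal H_A\otimes\mathcal H_B$. The sets $\mathrm{SEP}_n$ of states separable across $A^n:B^n$ need not satisfy (A.4). They are contained in the Rains sets $\mathrm{Rains}_n=\{\sigma\ge0:\|\sigma^{\mathsf T_{B^n}}\|_1\le1\}$, which satisfy Assumption 4 [1]. For irreducible sources, this relaxation loses nothing.

**Theorem 17.** *Let $\mathscr A$ be an irreducible family of bipartite states satisfying Assumption 4. For every $\varepsilon\in(0,1)$,*

$$\lim_{n\to\infty}\frac1nR_\varepsilon(\mathscr A_n\|\mathrm{SEP}_n)=R^\infty(\mathscr A\|\mathrm{Rains})=\max_{\rho\in\mathscr A_1}\min\{S(\rho_A),S(\rho_B)\}.$$

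*Proof.* The relative entropy from a pure state to the Rains set is its entanglement entropy [19]. Since $\mathcal K=\mathrm{id}$, Lemma 8 applies to all pure-state decompositions of $\rho^{\otimes k}$. So $R(\rho)$, computed for the Rains sets, is at least the regularized entanglement of assistance. The latter equals $\min\{S(\rho_A),S(\rho_B)\}$ [20]. Theorem 9 and the inclusion $\mathrm{SEP}_n\subseteq\mathrm{Rains}_n$ give the lower bounds.

For the upper bound, let $L$ be a type-typical projector of the marginal of $\rho^{\otimes n}$ with smaller entropy. Given $\delta>0$, it can be chosen with rank at most $2^{n(\min\{S(\rho_A),S(\rho_B)\}+\delta)}$ and with an error exponent depending only on $\delta$ and $d$. Every vector in the range of $L$ has Schmidt rank at most this number. A pure state of Schmidt rank $K$ is bounded by $K$ times a separable state [21], so the same number bounds $\|L\|_{\mathrm{SEP}}^2$. Now apply Lemma 12, which does not require (A.4). ∎

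The repayment part of the proof of Theorem 14 uses only the AEP and (F4) for the target. For ebits against separable states, (F4) holds exactly. Theorem 17 therefore gives the least number of ebits per copy that must be repaid under asymptotically non-entangling operations, when one party holds the memory.

## 6 Rigidity of conversion without a memory

### 6.1 Operational setting: mutually inverse protocols

A *model* is a finite set of positive definite states. The tensor product of two models is the set of products of their members. We write $\mathsf A\cong\mathsf B$ if there are channels in both directions that restrict to mutually inverse bijections between the two sets.

In this section, $\mathsf A$ and $\mathsf B$ are the vertex sets of two polytopes of positive definite states, each with at least two vertices. The *arbitrarily varying sources* $\mathscr A_n=\operatorname{conv}\mathsf A^{\otimes n}$ and $\mathscr B_n=\operatorname{conv}\mathsf B^{\otimes n}$ satisfy Assumption 4. We label their vertices $\rho_x$ and $\sigma_y$ by strings $x\in\mathsf A^n$ and $y\in\mathsf B^n$.

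Let $r\in(0,\infty)$. A *lossless exchange at rate $r$* consists, for all large $n$ and $m$, of channels $\Lambda_n$ from $n$ source copies to $m(n)$ target copies, and $\Gamma_m$ from $m$ target copies to $n(m)$ source copies. We require $m(n)/n\to r$ and $n(m(n))\le n$. Uniformly in $\rho_n\in\mathscr A_n$, we also require:

1. $\Lambda_n(\rho_n)$ is within $o(n^{-1/2})$ of $\mathscr B_{m(n)}$.
2. $\Gamma_{m(n)}\Lambda_n(\rho_n)$ is within $o(n^{-1/2})$ of the marginal of $\rho_n$ on its first $n(m(n))$ copies.

The same conditions must hold with the two sources exchanged and $r$ replaced by $1/r$.

**Remark 3.** These conditions alone do not force $r$ to be rational. Noiseless bits and trits, which are not of full rank, can be exchanged without error at rate $1/\log3$. At stage $j=1,2,\dots$, match the ternary words of length $j$ with a complete binary prefix code that has $3^j$ words, all of length within one of $j\log3$. Translating stage by stage loses only $O(\sqrt n)$ symbols.

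### 6.2 Classification of lossless exchanges

**Theorem 18.** *In the setting of Section 6.1, a lossless exchange at rate $r$ exists if and only if $r=p/q$ and $\mathsf A^{\otimes q}\cong\mathsf B^{\otimes p}$ for some positive integers $p,q$.*

Give each model the metric

$$\mathsf d(\rho,\sigma)=D_{\max}(\rho\|\sigma)+D_{\max}(\sigma\|\rho).$$

It is additive under tensor products and does not increase under channels. The next two lemmas follow the factorization argument for Cartesian products of graphs and metric spaces [22]. An *axis* of a product through a point $o$ is the set of points that agree with $o$ outside one given factor.

**Lemma 19.** *Let a metric space be written in two ways as a finite product with additive metric. Let $L_i$ and $K_j$ be the axes of the two products through a point $o$. In the coordinates of the second product, $L_i=\prod_j(L_i\cap K_j)$.*

*Proof.* Let $z,z'\in L_i$, and let $w$ take each coordinate of the second product from $z$ or from $z'$. Then $\mathsf d(z,w)+\mathsf d(w,z')=\mathsf d(z,z')$. In the first product, this forces $w$ to agree with $z$ wherever $z'$ does, so $w\in L_i$. Hence $L_i$ is the product of its projections. Since $o\in L_i$, these projections are the sets $L_i\cap K_j$. ∎

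Call a model *prime* if it has at least two members and is not equivalent to a product of two such models.

**Lemma 20.** *Every model is equivalent to a product of primes. The factors are unique up to order and equivalence.*

*Proof.* Existence follows by induction on cardinality. An equivalence $\bigotimes_i\mathsf C_i\cong\bigotimes_j\mathsf C'_j$ is an isometry. Let $\mathsf E_{ij}$ be the submodel $L_i\cap K_j$. Lemma 19 gives $\mathsf C_i\cong\bigotimes_j\mathsf E_{ij}$ and $\mathsf C_j'\cong\bigotimes_i\mathsf E_{ij}$. If all factors are prime, each row and each column of $(\mathsf E_{ij})$ has exactly one entry that is not a single point. These entries match the factors. ∎

*Proof of Theorem 18.* If $\mathsf A^{\otimes q}\cong\mathsf B^{\otimes p}$, apply the equivalence block by block and discard the remainder. We prove the converse in four steps.

*1) Vertices are stable.* We claim that, for any distribution $P$ on strings,

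$$\Delta\Big(\sum_{x'}P(x')\rho_{x'},\ \rho_x\Big)\le\varepsilon\quad\Longrightarrow\quad P(x)\ge1-O(\varepsilon\sqrt n).\tag{9}$$

There is $c>0$ such that each vertex has a binary test that clicks with probability $1/2$ on that vertex, and with probability at least $1/2+c$ on all other vertices. Apply the test for $x_i$ to copy $i$, and accept if at least $\lceil n/2\rceil$ tests click. By monotonicity, replacing $x$ by any $x'\ne x$ raises the acceptance probability by at least

$$c\Pr\big[\mathrm{Bin}(n-1,1/2)=\lceil n/2\rceil-1\big]=\Omega(n^{-1/2}).$$

This proves (9).

*2) The protocols act deterministically on labels.* Apply the protocols alternately, five times in all, starting from a large block length. By condition 1, each channel acts on labels as a Markov kernel, up to error $o(n^{-1/2})$. By condition 2 and (9), two consecutive kernels return the truncated input with probability $1-o(1)$, uniformly in the input.

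Consider three consecutive steps $x\to y\to x'\to y'$ from a fixed $x$. With high probability, $x'$ is the truncation of $x$. So $y'$ agrees with high probability with a sample $y''$ of the third kernel at that truncation, drawn independently of $y$. But $y'$ also agrees with high probability with the truncation of $y$. Two independent variables that agree with probability $1-o(1)$ each have an atom of mass $1-o(1)$.

Thus the last three kernels are nearly deterministic. After renaming the lengths, they define maps

$$\mathsf A^n\xrightarrow{\ f\ }\mathsf B^m\xrightarrow{\ g\ }\mathsf A^{n'}\xrightarrow{\ f'\ }\mathsf B^{m'}.$$

Each map is implemented on the corresponding states by a channel with uniform error $o(1)$. The maps $gf$ and $f'g$ are exactly the truncations. Along the resulting sequence of lengths, $n'/n\to1$, $m'/m\to1$ and $m/n\to r$.

*3) The maps are locally exact.* Call a set of strings *$K$-local* if its members agree outside $K$ positions. For fixed $K$, the states of such a set have pairwise trace distances bounded away from $1$. For large $n$, the same holds for their images. Since fidelity decays exponentially in the number of differing positions, the image is $K'$-local, with $K'$ independent of $n$.

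After deleting the constant positions, only finitely many pairs of source and image tuples can occur. For each pair, compactness shows that either some channel maps one tuple exactly to the other, or all channels have error bounded away from zero. So for fixed $K$ and large $n$, each of $f,g,f'$ is implemented exactly by a channel on every $K$-local set. Taking $K=1$ and changing one position at a time, we see that all three maps are $1$-Lipschitz for $\mathsf d$.

*4) Factorization.* Define $\iota:\mathsf A^{n'}\to\mathsf B^m$ by padding with a fixed string and applying $f$. Since $g\iota=\mathrm{id}$, the map $\iota$ is an isometry onto its image $Z$. The map $e=\iota g$ is a $1$-Lipschitz retraction onto $Z$.

We have $f'ge=f'g$, so $e$ preserves the first $m'$ positions. Write $e(u,v)=(u,e_2(u,v))$ with $u\in\mathsf B^{m'}$. The Lipschitz property gives

$$\mathsf d(u,u')+\mathsf d\big(e_2(u,v),e_2(u',v)\big)\le\mathsf d(u,u').$$

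So $e_2$ does not depend on $u$, and $Z=\mathsf B^{m'}\times Z_0$ for some $Z_0\subseteq\mathsf B^{m-m'}$.

The space $Z$ now has two product structures. Fix a base point. Let $L_1,\dots,L_{n'}$ be the axes coming from $\iota$. Let $K_1,\dots,K_{m'}$ be the axes of $\mathsf B^{m'}$, and let $K_0$ be the axis of $Z_0$. Put $\mathsf E_{ij}=\{\sigma_z:z\in L_i\cap K_j\}$.

By step 3, the two labelings $z\mapsto\sigma_z$ and $z\mapsto\rho_{g(z)}$ are exactly interconvertible on each $L_i$, and on each $K_j$ with $j\ge1$. Lemma 19 therefore gives

$$\mathsf A\cong\bigotimes_{j\ge0}\mathsf E_{ij}\quad\text{for each }i,\qquad\mathsf B\cong\bigotimes_i\mathsf E_{ij}\quad\text{for each }j\ge1.$$

Hence $\mathsf A^{\otimes n'}\cong\mathsf B^{\otimes m'}\otimes\mathsf E$, where $\mathsf E=\bigotimes_i\mathsf E_{i0}$. This model has $|Z_0|=2^{o(n)}$ members, so it has $o(n)$ prime factors.

Let $\mathbf a$ and $\mathbf b$ be the vectors of prime multiplicities of $\mathsf A$ and $\mathsf B$. Lemma 20 gives $\|n'\mathbf a-m'\mathbf b\|_1=o(n)$, so $\mathbf a=r\mathbf b$. Both are nonzero integer vectors. Thus $r=p/q$ and $q\mathbf a=p\mathbf b$, which means $\mathsf A^{\otimes q}\cong\mathsf B^{\otimes p}$. ∎

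For example, every model with two members is prime. Two line segments of full-rank states can therefore be exchanged only at rate one, and only if their pairs of endpoints are already equivalent on a single copy.

## 7 Discussion

Reversibility of sets, in the sense of (1), is much weaker than recovery of the input. With a memory, recovery is governed by a second quantity $R^\infty$, which Theorem 9 identifies for all the source families of [1]. Without a memory, in the setting of Theorem 18, large block lengths allow no exchange that is not already possible on finitely many copies.

Three limitations remain.

- Theorem 14 assumes that repayment uses fresh target states, uncorrelated with the memory. This is no restriction for a known pure target such as ebits. For a mixed or uncertain target, returning the very same systems could lower the cost, and we have not determined that rate.
- Outside the cases evaluated in Theorems 15 and 17, Lemma 7 approximates $R(\rho)$ only from below. We have no convergence rate of the kind that [1] proves for $D^\infty$.
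- Theorem 18 is proved only for polytopes of full-rank states and errors $o(n^{-1/2})$. We do not know whether vanishing error suffices, or whether the conclusion extends to channel images with entangled inputs.
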